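# Damping without memory: minimum-norm solutions of the proximal split feasibility problem and fixed point iteration at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Damped algorithms usually owe their strong convergence to a parameter sequence fixed in advance. We show that the damping can be computed from the current iterate alone. For the consistent proximal split feasibility problem in Hilbert spaces we give such an algorithm, with backtracking in place of the operator norm, that converges strongly to the minimum-norm solution from every starting point. For a chosen $\gamma\in(0,1]$ its residual is $O((\log n)^\gamma/n)$. Its error is $O(\exp(-cn^{1/(1+3\gamma)}))$ when the solution is unique and a linear error bound holds.

For a nonexpansive mapping with a fixed point in any normed space we give a second rule, with residual at most $4(D+\varrho)/(n+2)$, where $D$ bounds the images of the iterates and $\varrho\ge0$ is a free parameter. It converges strongly to some fixed point in uniformly smooth Banach spaces. For $\varrho>0$ it is continuous, and it converges linearly in every Banach space for $\frac12$-averaged mappings with a linear error bound. No damping sequence, however chosen, improves the constant $4$ in general normed spaces, or the quadratic dependence of the linear rate on the error bound constant.

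**Keywords:** Proximal split feasibility problem; self-adaptive damping; minimum-norm solution; Halpern iteration; strong convergence; error bound.

**MSC:** 47H09, 47J26, 65J15, 90C25.

## 1 Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem asks for a point of a closed convex set that $A$ maps into a second closed convex set. Its standard solver, Byrne's CQ algorithm [1], is only guaranteed to converge weakly. Wang and Xu [2] and Dang and Gao [3] obtained strong convergence by inserting a factor $1-\alpha_n$. We call $\alpha_n$ the *damping*.

More generally, let $f$ and $g$ be proper, lower semicontinuous convex functions on $\mathcal H_1$ and $\mathcal H_2$. The proximal split feasibility problem is to find $x$ with
$$x\in\arg\min f\quad\text{and}\quad Ax\in\arg\min g.\tag{1.1}$$
Its solution set is denoted by $\Gamma$. It is the consistent case of
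$$\min_x\ \{f(x)+g_\lambda(Ax)\},\tag{1.2}$$
where $g_\lambda$ is the Moreau envelope of index $\lambda>0$.

Moudafi and Thakur [4] solved (1.1) with a step size $\mu_n$ computed from $x_n$, so that $\|A\|$ is not needed. To reach the minimum-norm solution $x^*$, Zhang and Chen [5] combined this step size with damping:
$$x_{n+1}=(1-\beta_n)x_n+\beta_n\operatorname{prox}_{\mu_n\lambda f}\big((1-\alpha_n)(x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n)\big).\tag{1.3}$$
Their hypotheses keep $\beta_n$ away from $0$ and include
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty.\tag{1.4}$$

So the step size in (1.3) adapts to the problem, while the damping follows a counter. This has a price. For $f=0$, their estimate [5, (3.3)] gives
$$\alpha_n\beta_n\|x^*\|\le\|x_{n+1}-x^*\|+\|x_n-x^*\|.\tag{1.5}$$
If $x^*\ne0$, the errors are therefore not summable, however easy the problem is. The experiment in [5] does without the counter and takes $\alpha_n$ constant. There $x^*=0$, and (1.5) shows that this choice fails in general.

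We ask whether the damping can be computed from the current iterate as well. Call a method *memoryless* if $x_{n+1}=\Phi(x_n)$, where $\Phi$ depends neither on $n$ nor on $x_0$. The question also concerns Halpern's iteration [6]
$$x_{n+1}=(1-\alpha_n)Tx_n\tag{1.6}$$
for a nonexpansive mapping $T$, with the anchor at the origin. The classical memoryless method, the Krasnosel'skiĭ–Mann iteration, can fail to converge strongly [7], and its residual $\|x_n-Tx_n\|$ is of order $n^{-1/2}$ in the worst case. With a counter, (1.6) has residual $O(1/n)$ [8, 9]. Contreras and Cominetti [10] found the best prescribed sequence in normed spaces, with the bound $4D/(n+4)$ for a domain of diameter $D$.

The closest earlier work is the following.

- Haugazeau's method (see [11]) needs no counter and finds $x^*$, but it must be started at the anchor, since it leaves every solution fixed.
- He, Xu, Dong and Mei [12], and in related form Suh, Park and Ryu [13], compute $\alpha_n$ from an inner product. Started at the anchor, this attains the optimal residual bound of Hilbert spaces. The limit is identified with $x^*$ only when the resulting $\alpha_n$ are not summable. See [14] for parameter-free linear rates for contractions in Hilbert spaces.
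- In normed spaces, Bravo, Cominetti and Lee [15] extend [10] to Lipschitz mappings and propose an adaptive variant driven by a running estimate of the residual. Diakonikolas [16] reduces the damping in stages. Both methods carry information from step to step.

In this paper we give two memoryless rules, valid from every starting point. The first (Section 3) selects the minimum-norm solution in Hilbert spaces. Its residual is within an arbitrarily slowly growing factor of $1/n$, and it escapes the obstruction (1.5) when the solution is unique and a linear error bound holds.

The second (Section 4) works in every normed space and finds some fixed point. It has the bound of [10], up to its parameter $\varrho$. For $\varrho>0$ it also converges linearly for $\frac12$-averaged mappings with a linear error bound. With $\varrho$ equal to a bound on the values of the mapping, it withstands persistent errors. Section 5 shows that its two rates are optimal among all sequences of the form (1.6), in the sense stated in the abstract.

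## 2 Preliminaries

An operator $B$ on a real Hilbert space $\mathcal H$ is *$1/L$-cocoercive* if
$$\|Bx-By\|^2\le L\langle Bx-By,x-y\rangle\quad\text{for all }x,y.$$
For $L=1$ it is *firmly nonexpansive*. A mapping $T$ in a normed space is *$\frac12$-averaged* if $2T-I$ is nonexpansive.

**Lemma 2.1.** *The operator*
$$B=I-\operatorname{prox}_{\lambda f}+A^*(I-\operatorname{prox}_{\lambda g})A\tag{2.1}$$
*is $1/(1+\|A\|^2)$-cocoercive. If $\Gamma\ne\emptyset$, then $\Gamma$ is the set of zeros of $B$.*

*Proof.* The mappings $G_1=I-\operatorname{prox}_{\lambda f}$ and $G_2=I-\operatorname{prox}_{\lambda g}$ are firmly nonexpansive. Hence
$$\langle Bx-By,x-y\rangle\ge\|G_1x-G_1y\|^2+\|G_2Ax-G_2Ay\|^2\ge\frac{\|Bx-By\|^2}{1+\|A\|^2}.$$
Points of $\Gamma$ are zeros of $B$. Conversely, if $y\in\Gamma$ and $Bx=0$, the first inequality gives $G_1x=0$ and $G_2Ax=0$. □

**Lemma 2.2** ([11, Chapter 23]). *Let $B$ be cocoercive and have a zero, and let $x^*$ be its zero of least norm. For $t>0$ the equation $z+tBz=0$ has a unique solution $z_t$. Moreover $\|z_t\|\le\|x^*\|$, $z_t\to x^*$ as $t\to\infty$, and $\|x-z_t\|\le\|x+tBx\|$ for all $x$.*

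**Lemma 2.3** ([17]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\sigma_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup\sigma_n\le0$. Then $s_n\to0$.*

**Lemma 2.4** ([18, 19]). *Let $C\ni0$ be a closed convex subset of a uniformly smooth Banach space, and let $T:C\to C$ be nonexpansive with a fixed point. If $\alpha_n\in[0,1]$ satisfy (1.4) and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then (1.6) converges strongly for every $x_0\in C$.*

## 3 Main result

Throughout this section $B$ is $1/L$-cocoercive on $\mathcal H$ with $L\ge1$, it has a zero, and $x^*$ is its zero of least norm.

A *tolerance* is a nonincreasing function $\delta:(0,\infty)\to(0,\infty)$ such that $t\delta(t)$ is nondecreasing and $\delta(0+)=\infty$. Such a function is continuous. Put $\delta_\infty=\lim_{t\to\infty}\delta(t)$. Examples are $\delta(t)=\varepsilon+1/t$ and
$$\delta(t)=(\log(1+t))^{-\gamma},\qquad0<\gamma\le1.\tag{3.1}$$

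The quantity $\|x+tBx\|$ is the usual test of proximity to the curve $z_t$ in iterative regularization. We use it to recover $t$ from $x$.

**Algorithm 3.1.** *Choose any $x_0\in\mathcal H$. Given $x_n$, put*
$$t_n=\sup\{t>0:\|x_n+tBx_n\|\le\delta(t)\}.\tag{3.2}$$
*If $t_n=\infty$, put $x_{n+1}=x_n$. Otherwise put*
$$x_{n+1}=(1-\alpha_n)(x_n-\mu_nBx_n),\qquad\alpha_n=\frac{\mu_n}{t_n+\mu_n},\tag{3.3}$$
*where $\mu_n$ is the first of $1,\frac12,\frac14,\dots$ for which the resulting point satisfies*
$$\mu_n\|Bx_{n+1}-Bx_n\|^2\le\langle Bx_{n+1}-Bx_n,x_{n+1}-x_n\rangle.\tag{3.4}$$

The set in (3.2) is nonempty because $\delta(0+)=\infty$. Finding $t_n$ is a scalar problem in $\|x_n\|$, $\|Bx_n\|$ and $\langle x_n,Bx_n\rangle$. Condition (3.4) holds whenever $\mu_n\le1/L$, so $\mu_n\ge1/(2L)$ and at most $2+\log_2L$ trials are made. The algorithm is memoryless and does not use $L$.

**Theorem 3.1.** *For every $x_0$, the sequence generated by Algorithm 3.1 has the following properties.*

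- *(a) It converges strongly to a zero $\bar x$ of $B$ with $\|\bar x-x^*\|\le\delta_\infty$. In particular, $\bar x=x^*$ if $\delta_\infty=0$.*
- *(b) $\|Bx_n\|=O\big(1/(n\delta(n))\big)$.*
- *(c) Suppose that $\|x_n-x^*\|\le\kappa\|Bx_n\|$ for all $n$. If $\delta_\infty>0$, the convergence is linear. If $\delta$ is given by (3.1), then $\|x_n-x^*\|=O(\exp(-cn^{1/(1+3\gamma)}))$ for some $c>0$.*

*Proof.* If some $t_n=\infty$, then $Bx_n=0$ and $\|x_n\|\le\delta_\infty$. Since $x^*$ is the projection of $0$ onto the zero set, $\|x_n-x^*\|\le\|x_n\|$, and all assertions hold. So assume that every $t_n$ is finite.

Write $\delta_n=\delta(t_n)$ and $w_n=x_n+t_nBx_n$. By continuity and (3.3),
$$\|w_n\|=\delta_n,\qquad x_{n+1}=x_n-\alpha_nw_n.$$

**Step 1: the sequence $t_n$ increases.** Put
$$v_n=t_n(Bx_{n+1}-Bx_n),\qquad\tilde w_n=x_{n+1}+t_nBx_{n+1}=(1-\alpha_n)w_n+v_n.$$
Since $\alpha_nt_n=\mu_n(1-\alpha_n)$, condition (3.4) reads $\|v_n\|^2\le-(1-\alpha_n)\langle v_n,w_n\rangle$. Therefore
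$$\|\tilde w_n\|^2\le(1-\alpha_n)^2\delta_n^2-\|v_n\|^2.\tag{3.5}$$
In particular $\|\tilde w_n\|<\delta(t_n)$, so $t_{n+1}>t_n$.

Let $D=\|x^*\|+\delta_0$ and $a=(1/t_0+2L)^{-1}$. Lemma 2.2 and the identity $\alpha_nt_n=(1/t_n+1/\mu_n)^{-1}$ give
$$\|x_n-z_{t_n}\|\le\delta_n\le D,\qquad\|x_n\|\le D,\qquad\|Bx_n\|\le\frac{2D}{t_n},\qquad\alpha_n\ge\frac a{t_n}.\tag{3.6}$$

**Step 2: proof of (b).** Put $e_n=1-t_n/t_{n+1}$. Then
$$\|w_{n+1}-\tilde w_n\|=(t_{n+1}-t_n)\|Bx_{n+1}\|\le2De_n.$$
Since $t\delta(t)$ is nondecreasing, $\delta_{n+1}\ge(1-e_n)\delta_n\ge\delta_n-De_n$. Hence $\|\tilde w_n\|\ge\delta_n-3De_n$, and comparison with (3.5) yields
$$\alpha_n\delta_n\le3De_n,\qquad\|v_n\|^2\le2\delta_n(\delta_n-\|\tilde w_n\|)\le6D\delta_ne_n.\tag{3.7}$$

It follows that $t_{n+1}-t_n=e_nt_{n+1}\ge a\delta_n/(3D)$. Summing, we get
$$t_n\ge\frac a{3D}\,n\,\delta(t_n).$$
Thus $t_n\to\infty$. Moreover, either $t_n\ge an\delta(n)/(3D)$, or $t_n>n\ge n\delta(n)/\delta(1)$. Now (b) follows from (3.6).

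**Step 3: proof of (a).** If $\sum\alpha_n<\infty$, then $\sum\|x_{n+1}-x_n\|<\infty$, so $x_n$ converges. The limit is a zero because $Bx_n\to0$. By (3.6) and Lemma 2.2 it lies within $\delta_\infty$ of $x^*$.

Suppose that $\sum\alpha_n=\infty$. Since $B$ is maximal monotone and $Bx_n\to0$, every weak cluster point of $\{x_n\}$ is a zero. Hence $\limsup\langle-x^*,x_n-x^*\rangle\le0$. Monotonicity and $\mu_n\le1$ give
$$\|x_n-\mu_nBx_n-x^*\|^2\le\|x_n-x^*\|^2+\|Bx_n\|^2,$$
and therefore
$$\|x_{n+1}-x^*\|^2\le(1-\alpha_n)\|x_n-x^*\|^2+\|Bx_n\|^2+2\alpha_n\langle-x^*,x_{n+1}-x^*\rangle.$$
By (3.6), $\|Bx_n\|^2/\alpha_n\le4D^2/(at_n)\to0$. Lemma 2.3 gives $x_n\to x^*$.

**Step 4: proof of (c).** By (3.6) and (3.7),
$$\|x_k-x^*\|\le\frac{2\kappa D}{t_k},\qquad\|w_{k+1}-w_k\|\le5De_k+\sqrt{6D\delta_ke_k}.\tag{3.8}$$
Fix $N$, and let $M$ be the least integer greater than $16\kappa D/(a\delta_N)$. We claim that
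$$\log\frac{t_{n+M}}{t_n}\ge\frac{\delta_N}{100DM}\qquad\text{whenever }n+M\le N.\tag{3.9}$$

Suppose that (3.9) fails. Since $e_k\le\log(t_{k+1}/t_k)$, we have $\sum_{k=n}^{n+M-1}e_k\le\delta_n/(100DM)$. Also $t_k\le2t_n$ for $n\le k\le n+M$. For these $k$, (3.8) and the Cauchy–Schwarz inequality give
$$\|w_k-w_n\|\le(0.05+\sqrt{0.06})\,\delta_n\le\delta_n/2.$$
Consequently
$$\frac{4\kappa D}{t_n}\ge\|x_{n+M}-x_n\|=\Big\|\sum_{k=n}^{n+M-1}\alpha_kw_k\Big\|\ge\frac{\delta_n}2\cdot\frac{Ma}{2t_n}.$$
This contradicts the choice of $M$ and proves (3.9).

Apply (3.9) to $\lfloor N/M\rfloor$ consecutive blocks. Since $M=O(1/\delta_N)$, there is $c_1>0$, independent of $N$, with
$$1+\log(t_N/t_0)\ge c_1N\,\delta(t_N)^3.$$
If $\delta_\infty>0$, then $t_N$ grows geometrically. For (3.1) we get $(\log t_N)^{1+3\gamma}\ge c_2N$ for some $c_2>0$ and all large $N$. The first inequality in (3.8) completes the proof. □

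Together with Lemma 2.1, this answers the question of the introduction.

**Corollary 3.1.** *Let $\Gamma\ne\emptyset$, and use (2.1) and (3.1) in Algorithm 3.1. From every starting point, the iterates converge strongly to the minimum-norm solution $x^*$ of (1.1), and $\|Bx_n\|=O((\log n)^\gamma/n)$. If in addition $\|x-x^*\|\le\kappa\|Bx\|$ on a ball containing the iterates, then $\|x_n-x^*\|=O(\exp(-cn^{1/(1+3\gamma)}))$ for some $c>0$.*

**Remark 3.1.**

- Given any positive $\omega_n\to\infty$, the tolerance $\delta(t)=1/t+\sup_{k\ge1}\omega_k^{-1}\min\{1,k/t\}$ gives convergence to $x^*$ with residual $O(\omega_n/n)$. Example 5.4 shows that Algorithm 3.1 cannot do without this factor.
- The hypothesis of (c) holds for piecewise affine $B$ in finite dimensions with a unique zero [20]. Without it, we only have $\|x_n-x^*\|\le\delta_n+\|z_{t_n}-x^*\|$, which may tend to zero slowly.
- A memoryless rule $x_{n+1}=\Psi(x_n,Bx_n)$ that always finds $x^*$ must be discontinuous. Otherwise $Bx=x-z$ would force $\Psi(z,0)=z$ for every $z$, and the iteration would never move when $B=0$.
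- Lemma 2.1 uses only firm nonexpansiveness. So Corollary 3.1 also holds for consistent split equilibrium problems, with the resolvents of [21] in place of the proximal mappings.
- The inconsistent problem (1.2) is covered when it has a solution and a bound on $\|A\|$ is known. Take $B=I-S$, where
$$S=\operatorname{prox}_{\mu\lambda f}\big(I-\mu A^*(I-\operatorname{prox}_{\lambda g})A\big),\qquad\mu>0,\quad\mu\|A\|^2\le2.\tag{3.10}$$

## 4 Generalization

We now drop the inner product and ask only for some fixed point. In return we obtain a rule that can be continuous and has the optimal rate.

Let $X$ be a real normed space and fix $\varrho\ge0$. For $x,y\in X$ put
$$\psi(\alpha)=\alpha(\|y\|+\varrho)-\|(1-\alpha)y-x\|,\qquad0\le\alpha\le1.$$
Let $a(x,y)$ be the least $\alpha$ with $\psi(\alpha)\ge0$, and let $a(x,y)=1$ if there is none.

We have $\psi(\alpha')-\psi(\alpha)\ge\varrho(\alpha'-\alpha)$ for $\alpha'\ge\alpha$. Also, $\psi(\alpha)$ is $1$-Lipschitz in each of $x$ and $y$. Hence, for $\varrho>0$,
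$$|a(x,y)-a(x',y')|\le\frac{\|x-x'\|+\|y-y'\|}\varrho.\tag{4.1}$$

**Algorithm 4.1.** *Let $C\ni0$ be convex and $T:C\to C$. For any $x_0\in C$, put*
$$x_{n+1}=(1-\alpha_n)Tx_n,\qquad\alpha_n=a(x_n,Tx_n).$$

Each step uses one evaluation of $T$ and the solution of a monotone scalar equation. For $\varrho=0$, one moves from $Tx_n$ toward the origin and stops at the first point equidistant from $x_n$ and $Tx_n$, or at the origin if there is no such point.

Call $(x,y)$ *regular* if $\|x\|\le\|y\|+\varrho$, that is, if $\psi(1)\ge0$.

**Lemma 4.1.** *Let $(x,y)$ be regular, and put $\alpha=a(x,y)$, $\Delta=\|y\|+\varrho$ and $x'=(1-\alpha)y$. Then*
$$\|x'-x\|=\alpha\Delta,\qquad\|x-y\|\le2\alpha\Delta.\tag{4.2}$$
*Suppose that $\|y'-y\|\le\ell\|x'-x\|$ with $\ell\le1$, and put $\alpha'=a(x',y')$ and $\Delta'=\|y'\|+\varrho$. Then $(x',y')$ is regular, and*
$$\alpha'\le\alpha,\qquad\alpha'\Delta'\le\frac{1+\ell}2\,\alpha\Delta,\qquad b'\le\frac{2b}{2+b}.\tag{4.3}$$
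*Here $b=\alpha\sqrt{\Delta/\bar\Delta}$ and $b'=\alpha'\sqrt{\Delta'/\bar\Delta}$, for any positive $\bar\Delta\ge\max\{\Delta,\Delta'\}$.*

*Proof.* Since $\psi(0)\le0\le\psi(1)$, we have $\psi(\alpha)=0$, which gives (4.2). Next,
$$|\Delta'-\Delta|\le\ell\alpha\Delta,\tag{4.4}$$
so $\Delta'\ge(1-\alpha)\Delta\ge\|x'\|$ and $(x',y')$ is regular.

If $\alpha'=0$ there is nothing more to prove. This includes the cases $\alpha\Delta=0$ and $\Delta'=0$, in both of which $x'=y'$. So assume that $\alpha'$, $\alpha\Delta$ and $\Delta'$ are positive.

For $0\le\beta\le\alpha$,
$$\|(1-\beta)y'-x'\|\le(\alpha-\beta)\Delta'+(1-\alpha)\ell\alpha\Delta.$$
The right side equals $\beta\Delta'$ at
$$\beta=\alpha\,\frac{\Delta'+\ell(1-\alpha)\Delta}{2\Delta'},$$
and this number is at most $\alpha$. Hence $\alpha'\le\beta\le\alpha$. The second inequality in (4.3) follows from $\alpha'\le\beta$ and (4.4).

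For the third, put $s=\sqrt{\Delta'/\Delta}$ and $e=(s-1)^2$. From $\alpha'\le\beta$ we get
$$\frac b{b'}\ge\frac{2s}{s^2+1-\alpha}=\frac{2s}{2s-(\alpha-e)}.$$
By (4.4), $\alpha\ge|s-1|(s+1)$, and so $\alpha-e\ge2|s-1|\min\{s,1\}$. Multiplying these gives $\alpha(\alpha-e)\ge2se$. This is equivalent to
$$\frac{2s}{2s-(\alpha-e)}\ge1+\frac\alpha{2s}.$$
Therefore
$$\frac1{b'}\ge\frac1b+\frac\alpha{2sb}=\frac1b+\frac12\sqrt{\bar\Delta/\Delta'}\ge\frac1b+\frac12.\qquad\square$$

Put $D=\sup_n\|Tx_n\|$. If $T$ is nonexpansive with a fixed point $z$, induction gives $\|x_n-z\|\le\max\{\|x_0-z\|,\|z\|\}$. Hence
$$D\le\|z\|+\max\{\|x_0-z\|,\|z\|\}.$$

**Theorem 4.1.** *Let $T$ be Lipschitz with constant $\ell\le1$, and let $D<\infty$. Then Algorithm 4.1 has the following properties for every $x_0\in C$.*

- *(a) $\|x_n-Tx_n\|\le4(D+\varrho)/(n+2)$ for $n\ge1$. If $x_0=0$, then $n+2$ may be replaced by $n+4$.*
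- *(b) $\|x_n-Tx_n\|\le2(D+\varrho)\big(\frac{1+\ell}2\big)^{n-1}$ for $n\ge1$.*
- *(c) If $X$ is a uniformly smooth Banach space, $C$ is closed and $T$ has a fixed point, then $\{x_n\}$ converges strongly to a fixed point.*

*Proof.* If $(x_0,Tx_0)$ is not regular, then $x_1=0$. The pair $(0,T0)$ is regular, and $a(0,T0)\le\frac12$. So it suffices to treat a regular start and, if necessary, shift the index by one.

Apply Lemma 4.1 with $\bar\Delta=D+\varrho$, the case $\bar\Delta=0$ being trivial. All pairs $(x_n,Tx_n)$ are regular. Writing $d_n=\|x_{n+1}-x_n\|$, we have
$$\|x_n-Tx_n\|\le2d_n\le2\bar\Delta b_n,\qquad b_0\le\alpha_0.$$
By (4.3), $b_n\le2/(n+2)$, and $b_n\le2/(n+4)$ if $\alpha_0\le\frac12$. Also $d_n\le\bar\Delta\big(\frac{1+\ell}2\big)^n$. This proves (a) and (b).

For (c), recall that $\alpha_n$ is nonincreasing and $d_n=\alpha_n(\|Tx_n\|+\varrho)\to0$. There are three cases.

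- If $\sum\alpha_n<\infty$, the sequence has finite length.
- If $\inf\alpha_n>0$, then $Tx_n\to0$, so $x_n\to0$.
- Otherwise Lemma 2.4 applies.

In each case $\{x_n\}$ converges, and the limit is a fixed point by (a). □

By (4.2) and (4.1), for $\varrho>0$ the damping is comparable to the residual. It is therefore summable when the problem is easy, and the next theorem exploits this.

**Theorem 4.2.** *Let $X$ be a Banach space, $C$ closed and $\varrho>0$. Let $T$ be $\frac12$-averaged with fixed point set $F\ne\emptyset$. Suppose that for some $\kappa\ge1$,*
$$\operatorname{dist}(x_n,F)\le\kappa\|x_n-Tx_n\|\quad\text{for all }n.$$
*Then $\{x_n\}$ converges to a point $\bar x\in F$, and for $n\ge1$,*
$$\|x_n-\bar x\|\le K(D+\varrho)\Big(1-\frac1K\Big)^{n-1},\qquad K=122\,\kappa^2\Big(1+\frac D\varrho\Big)^4.$$

*Proof.* From index $1$ on, all pairs are regular, and $\alpha_n$ and $d_n=\|x_{n+1}-x_n\|$ are nonincreasing. Put $\Lambda=1+D/\varrho$ and $c=1-1/\Lambda$. By (4.2),
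$$\alpha_n\|Tx_n\|\le cd_n,\qquad D\alpha_n\le(\Lambda-1)d_n.\tag{4.5}$$

Let $N=2T-I$ and
$$u_i=2x_{i+1}-x_i=(1-\alpha_i)Nx_i-\alpha_ix_i.$$
The mapping $(1-\alpha_i)N-\alpha_iI$ is nonexpansive, and $N+I=2T$. Hence for $i\ge j\ge1$,
$$\|u_i-u_j\|\le\|x_i-x_j\|+2D(\alpha_j-\alpha_i).\tag{4.6}$$

Define $\sigma_0(j)=0$ and
$$\sigma_k(j)=\tfrac12\big(\|x_{j+k-1}-x_j\|+\|u_{j+k-1}-x_j\|\big),\qquad k\ge1.$$
Then $\sigma_1(j)=d_j$. We show that $\sigma_k$ is nearly convex in $k$, but grows with slope at most $c<1$ relative to $\sigma_1$.

**Step 1: near convexity.** Let $k\ge1$, $j\ge2$ and $i=j+k-1$. The identity $x_{m+1}=\frac12(x_m+u_m)$ gives $\|x_i-x_j\|\le\sigma_{k-1}(j)$. Together with (4.6), it also gives
$$\|u_i-x_j\|\le\tfrac12\|u_i-x_{j-1}\|+\tfrac12\|u_i-u_{j-1}\|\le\sigma_{k+1}(j-1)+D(\alpha_{j-1}-\alpha_i).$$
Adding these two inequalities,
$$2\sigma_k(j)\le\sigma_{k-1}(j)+\sigma_{k+1}(j-1)+D(\alpha_{j-1}-\alpha_{j+k-1}).\tag{4.7}$$

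**Step 2: upper bounds.** Since $\|u_i-x_i\|=2d_i$, we have $\sigma_k(j)\le\|x_i-x_j\|+d_i\le kd_j$. For $z\in F$, (4.5) gives $\|x_{m+1}-z\|\le\|x_m-z\|+cd_m$. Hence
$$\|x_i-x_j\|\le2\operatorname{dist}(x_j,F)+ckd_j\le(4\kappa+ck)d_j.$$
Thus
$$\sigma_k(j)\le kd_j,\qquad\sigma_k(j)\le(5\kappa+ck)d_j.\tag{4.8}$$

**Step 3: summation.** Fix $m>n\ge1$, and put $S_k=\sum_{j=n+1}^m\sigma_k(j)$ and $M=\lceil10\kappa\Lambda\rceil\le11\kappa\Lambda$. Sum (4.7) over $j$. The last terms telescope to at most $Dk\alpha_n$. So for $1\le k<M$,
$$2S_k\le S_{k-1}+S_{k+1}+\sigma_{k+1}(n)+Dk\alpha_n\le S_{k-1}+S_{k+1}+\Lambda Md_n,$$
where we used (4.5) and (4.8).

It follows that $S_{k+1}-S_k\ge S_1-k\Lambda Md_n$. Summing over $0\le k<M$ and using (4.8) again,
$$MS_1-\tfrac12\Lambda M^3d_n\le S_M\le(5\kappa+cM)S_1.$$
Since $(1-c)M-5\kappa\ge M/(2\Lambda)$, we obtain $S_1\le\Lambda^2M^2d_n$.

Let $m\to\infty$. The tails $\tau_n=\sum_{j\ge n}d_j$ satisfy $\tau_n\le Kd_n$. Hence $\tau_{n+1}=\tau_n-d_n\le(1-1/K)\tau_n$, and $\tau_1\le K(D+\varrho)$. The sequence therefore converges at the stated rate, and its limit is a fixed point by Theorem 4.1(a). □

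A memoryless rule can also be left running when the mapping drifts, is evaluated inexactly, or is slightly expansive.

**Theorem 4.3.** *Let $D>0$, $\varrho=D$, $\|x_0\|\le D$ and $x_{n+1}=(1-a(x_n,y_n))y_n$. Suppose that for some $\varepsilon,\eta\ge0$ and all $n$,*
$$\|y_n\|\le D,\qquad\|y_{n+1}-y_n\|\le(1+\varepsilon)\|x_{n+1}-x_n\|+\eta.$$
*Then for all $n$,*
$$\|x_n-y_n\|\le\frac{24D}{n+6}+48\,\varepsilon D+14\sqrt{D\eta}.$$

*Proof.* All pairs are regular because $\|x_n\|\le\varrho$. Use the notation of Lemma 4.1 with $\bar\Delta=2D$. Then $b_n\le1$, $d_n\le2Db_n$ and $\|x_n-y_n\|\le4Db_n$.

Choose $\tilde y$ on the segment $[y_n,y_{n+1}]$ with
$$\|\tilde y-y_n\|\le d_n,\qquad\|\tilde y-y_{n+1}\|\le\eta_n:=\varepsilon d_n+\eta.$$
Apply Lemma 4.1 with $y'=\tilde y$. Replacing $\tilde y$ by $y_{n+1}$ changes $\alpha'$ by at most $\eta_n/D$, by (4.1). It changes $\sqrt{\Delta'/\bar\Delta}$ by at most the same amount, because $\Delta'\ge D$. Hence
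$$b_{n+1}\le\frac{2b_n}{2+b_n}+4\varepsilon b_n+\frac{2\eta}D\le b_n-\frac{b_n^2}6+\frac{\theta^2}6,\qquad\theta^2=144\varepsilon^2+\frac{12\eta}D.$$
Here we used $2b/(2+b)\le b-b^2/3$ for $0\le b\le1$, and $4\varepsilon b\le b^2/6+24\varepsilon^2$.

We claim that $b_n\le6/(n+6)+\theta$. This is trivial if $\theta>1$. Otherwise it follows by induction, since $G(b)=b-b^2/6$ is increasing on $[0,3]$ and satisfies
$$G(u+\theta)\le G(u)+\theta-\frac{\theta^2}6\quad(u\ge0),\qquad G\Big(\frac6{n+6}\Big)\le\frac6{n+7}.$$
Multiplying the claim by $4D$ completes the proof. □

**Remark 4.1.**

- In a Hilbert space with $\varrho=0$, a regular pair with $x\ne y$ has $a(x,y)=\|y-x\|^2/(2\langle y-x,y\rangle)$. This is the rule of [12], so Algorithm 4.1 extends that rule to all normed spaces.
- The case distinction on $\sum\alpha_n$ in Theorems 3.1 and 4.1 comes from [12]. Inequality (4.7) is inspired by the random-walk analysis of the Krasnosel'skiĭ–Mann iteration in [22].
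- For $T=\frac12(I+S)$ with $S$ as in (3.10), the theorems apply to (1.2) whenever it has a solution. For $\varrho>0$ they give a continuous stationary algorithm with strong convergence and residual $O(1/n)$. It converges linearly when $S$ is piecewise affine in finite dimensions [20].
- No prescribed sequence $\alpha_n\to0$ has the property of Theorem 4.3. On $\mathbb R$, start from $x_0=0$ and let $y_n$ be the projection of $-x_n+(-1)^n\eta/2$ onto $[-D,D]$. Then $|x_{n+1}|=(1-\alpha_n)\min\{D,|x_n|+\eta/2\}$, so $|x_n-y_n|\to2D$ for every $\eta>0$.

## 5 Examples

For a first comparison, let $T$ be the projection of $\mathbb R$ onto $[1,\infty)$ and $x_0=0$. A prescribed sequence gives $1-x_{n+1}=\alpha_n$, while Algorithm 4.1 gives $1-x_n=(2+\varrho)^{-n}$.

The examples below show that the preceding results are sharp. In the first two, $\alpha_n\in[0,1]$ may be chosen with complete knowledge of $T$. They concern the form (1.6), and not methods that move the anchor.

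**Example 5.1 (the constant 4).** *There are a set $J$ and a nonexpansive self-mapping $T$ of $[0,1]^J\subset\ell^\infty(J)$ such that every sequence (1.6) with $x_0=0$ satisfies $\|x_n-Tx_n\|\ge R_n$. Here $R_0=1$ and $R_{n+1}=R_n-R_n^2/4$, so that $nR_n\to4$.*

For a single sequence $\{\alpha_n\}$ we follow the idea of [10, 15]. Put $\beta_0=0$ and $\beta_{n+1}=1-\alpha_n$. Define recursively
$$m(j,k)=|\beta_j-\beta_k|+\min\{\beta_j,\beta_k\}\,m(j-1,k-1),$$
omitting the last term if $jk=0$.

Suppose that $m$ is a pseudometric bounded by $1$ on $\{0,\dots,n-1\}$. With $i$ ranging over this set, put
$$y_j=(1-m(i,j))_i\quad(j<n),\qquad\xi_0=0,\qquad\xi_j=\beta_jy_{j-1}\quad(1\le j\le n).$$
Then $\|y_j-y_k\|_\infty=m(j,k)$. If $j\ge1$ and $\beta_j\ge\beta_k$, then
$$\xi_j-\xi_k=(\beta_j-\beta_k)y_{j-1}+\beta_k(y_{j-1}-y_{k-1}),$$
again without the last term if $k=0$. This vector has norm $m(j,k)$, attained at the coordinate $j-1$. So $m$ is a pseudometric bounded by $1$ on $\{0,\dots,n\}$. By induction, the same formulas hold with $i$ ranging over all nonnegative integers.

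The mapping $x\mapsto(1-\|x-\xi_i\|_\infty)_i$ is a nonexpansive self-mapping of $[0,1]^{\mathbb N}$ and sends $\xi_j$ to $y_j$. Hence $\{\xi_n\}$ is its orbit (1.6). Let $g_n$ be the coordinate of $\xi_n$ with index $n$. The same coordinate of $y_n$ is $1$, so the residual is at least $1-g_n$. Comparing this coordinate of $\xi_{n+1}$ and $\xi_n$ gives $m(n+1,n)\ge\beta_{n+1}-g_n$. Thus
$$g_{n+1}=\beta_{n+1}(1-m(n+1,n))\le\beta_{n+1}(1-\beta_{n+1}+g_n)\le\frac{(1+g_n)^2}4.$$
Since $g_0=0$, we get $1-g_n\ge R_n$.

Finally, let $T$ be the product of these mappings over all sequences $\{\alpha_n\}$. Whatever sequence is used, the factor built for it gives the lower bound.

**Example 5.2 (the order $\kappa^2$).** *For every $\kappa>1$ there is a $\frac12$-averaged mapping $T$ of a Hilbert space, with a fixed point $z$ and $\|x-z\|\le\kappa\|x-Tx\|$ for all $x$, such that every sequence (1.6) with $x_0=0$ satisfies*
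$$\limsup\|x_n-z\|^{1/n}\ge\sqrt{1-\kappa^{-2}}.$$

Let $\vartheta\in(0,\pi/2)$ satisfy $\sin\vartheta=1/\kappa$, and regard $L^2([\vartheta,\pi/2];\mathbb C)$ as a real space. Put $z\equiv1$ and
$$Tx=z+\nu\cdot(x-z),\qquad\nu(s)=\tfrac12(1+e^{2is}).$$
Then $2T-I$ is an isometry, $|\nu(s)|=\cos s$ and $|1-\nu(s)|\ge1/\kappa$. The errors $e_n=z-x_n$ satisfy
$$e_0=1,\qquad e_{n+1}=\alpha_n+(1-\alpha_n)\nu e_n.$$

Suppose that $\|e_n\|=O(q^n)$ with $0<q<\cos\vartheta$. Then $\alpha_n=O(q^n)$. A step with $\alpha_n=1$ returns the iterate to $0$, so after discarding finitely many steps we may assume that all $\alpha_n<1$. Then $P_n=\prod_{k<n}(1-\alpha_k)$ has a positive limit, and
$$\frac{e_n}{P_n\nu^n}=1+\sum_{k<n}\frac{\alpha_k}{P_{k+1}}\,\nu^{-k-1}.$$

Fix $q'\in(q,\cos\vartheta)$. On the interval where $\cos s\ge q'$, the left side tends to $0$ in $L^2$. So the power series $1+\sum_k\alpha_kP_{k+1}^{-1}\zeta^{k+1}$, which converges for $|\zeta|<1/q$, vanishes on an arc inside that disc. This is impossible, because its constant term is $1$.

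**Example 5.3 (damping smaller than the residual).** *Let $\phi\ge0$ satisfy $\phi(r)/r\to0$ as $r\downarrow0$. There are a nonexpansive mapping $T$ of $\ell^2$ with $T0=0$ and a point $x_0$ such that no sequence (1.6) with $0\le\alpha_n\le\phi(\|x_n-Tx_n\|)$ converges strongly.*

The construction is of the type introduced in [7]. Choose integers $N_k$, $k\ge1$, so large that $\vartheta_k=\pi/(2N_k)$ satisfies
$$\vartheta_{k+1}\le\tfrac18\sin^2\vartheta_k,\qquad N_k\Big(\vartheta_k^2+\sup_{0<r\le\vartheta_k}\phi(r)\Big)\le2^{-k-1}.$$
Let $\{e_k\}$ be the unit vector basis, and put $u_{k,j}=\cos(j\vartheta_k)e_k+\sin(j\vartheta_k)e_{k+1}$. Define $T0=0$ and
$$T(su_{k,j})=s\cos\vartheta_k\,u_{k,j+1},\qquad\tfrac12\le s\le1,\quad0\le j<N_k.$$

On the origin and the points with a given $k$, $T$ agrees with a linear contraction. If $x$ and $y$ belong to indices $k<l$, then $\langle Tx-x,y\rangle\ge0$ and $\|Ty-y\|\le\vartheta_l$. Hence
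$$\|x-y\|^2-\|Tx-Ty\|^2\ge\tfrac14\sin^2\vartheta_k+2\langle Tx,Ty-y\rangle\ge\tfrac14\sin^2\vartheta_k-2\vartheta_l\ge0.$$
By Kirszbraun's theorem, $T$ extends to a nonexpansive mapping of $\ell^2$.

Start from $x_0=e_1$. Each step with index $k$ has residual in $(0,\vartheta_k]$ and multiplies the norm by $(1-\alpha_n)\cos\vartheta_k$. By the choice of $N_k$, the norm never falls below $\frac12$. So the orbit passes through a multiple $se_k$ with $s\ge\frac12$ for every $k$, and it does not converge.

**Example 5.4 (the tolerance).** *Algorithm 3.1 converges to $x^*$ for all $B$ and $x_0$ if and only if $\delta_\infty=0$. It has $\|Bx_n\|=O(1/n)$ for all $B$ and $x_0$ if and only if $\delta_\infty>0$.*

Sufficiency is Theorem 3.1. If $\delta_\infty>0$, then $B=0$ and $0<\|x_0\|\le\delta_\infty$ give a constant sequence different from $x^*$.

Now let $\delta_\infty=0$. Choose decreasing numbers $0<\eta_k\le4^{-k}/2$, $k\ge1$, with $\delta(1/(2\eta_k))\le4^{-k-1}/k$. Define $B$ on $\mathbb R$ by $B=-\eta_k$ on $I_k=[1-2\cdot4^{-k},1-4^{-k}]$, $B=-\eta_1$ on $(-\infty,\frac12]$ and $B=0$ on $[1,\infty)$, with affine interpolation in between. This function is nondecreasing and $1$-Lipschitz, so $\mu_n=1$ and $x^*=1$.

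Start from $x_0=0$. We have $0\le x_{n+1}\le x_n-Bx_n$, and $I-B$ is nondecreasing. Since $x_n\to1$, the orbit enters each $I_k$ in its left half and eventually leaves it on the right. While $x_n\in I_k$ we have $t_n\ge x_n/\eta_k\ge1/(2\eta_k)$, so each step has length at most $2\eta_k\delta(1/(2\eta_k))$. The orbit therefore spends at least $k/\eta_k$ steps in $I_k$. Hence $n|Bx_n|\ge k$ for some $n$, and $k$ is arbitrary.
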